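# Flows and Linear Programs in Time Quasi-Linear in the Bit Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program with $m$ variables, each occurring in at most two equations, can be solved exactly and deterministically in $m^{1+o(1)}\widetilde O(L)$ bit operations. Here $L$ is a given bound on the bit length of the data and of the subdeterminants. For minimum-cost flow, this is almost linear in the size of an input with $L$-bit costs and capacities, however large $L$ is. For generalized flow with integer data on sparse graphs, it almost matches the worst-case size of the output. The proof follows the central path by a recursion modeled on the fast Euclidean algorithm, and solves the leaves with min-ratio cuts. The same recursion solves arbitrary linear programs in $m^{O(1)}\widetilde O(L)$ bit operations.

## 1 Introduction

The almost-linear flow algorithms are designed for polynomially bounded numbers. With capacities up to $U$ and costs up to $C$, the bound of Chen et al. [CKL+22] becomes $m^{1+o(1)}\log U\log C$. The note [MFL26], building on [VDBCK+24, LW26], caps a logarithmic dual potential so that short inputs produce only short numbers. We show that long inputs can also be handled almost entirely with short numbers, even when the arcs have gains.

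The problem is

$$\min\{c^\top x : A^\top x=d,\ 0\le x\le \bar x\}, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$ and $n=O(m)$. Each $\bar x_e$ is positive or infinite, and all finite data are integers of absolute value at most $B\ge2$. We are given a bound $\Delta\ge1$ on the absolute values of the subdeterminants of $A$. To *solve (1) exactly* is to return rational primal and dual optimal solutions, or to report that there is no optimum. Bit operations are counted on a logarithmic-cost RAM, and $\widetilde O$ hides powers of $\log(mL)$.

**Theorem 1.** *Suppose that each row of $A$ has at most two nonzero entries. Each of the following tasks takes $m^{1+o(1)}\widetilde O(L)$ bit operations deterministically.*

1. *With $L=\log(mB\Delta)$: solve (1) exactly.*
2. *With $L=\log(mB/\epsilon)$, where $0<\epsilon<1$, (1) is feasible and $\bar x$ is finite: find $0\le x\le\bar x$ with $\|A^\top x-d\|_\infty\le\epsilon$ and $c^\top x\le\mathrm{OPT}+\epsilon$.*

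Incidence matrices have $\Delta=1$, and $\Delta=(2B)^n$ is valid for every two-sparse matrix.

**Corollary 2.** *An integral minimum-cost flow can be found in $m^{1+o(1)}\widetilde O(\log B)$ bit operations. Generalized minimum-cost flow in the integer form (1), and linear programs with integer data, $n$ variables and $m$ two-variable inequalities, can be solved exactly in $m^{1+o(1)}\widetilde O(n\log B)$ bit operations.*

The first bound replaces $\log U\log C$ by essentially $\log U+\log C$. The second is optimal up to lower-order factors when $m=n^{1+o(1)}$ and the answer is written in binary: the solution of $x_1=1$, $x_{i+1}=Bx_i$ has $\Omega(n^2\log B)$ bits.

Call a number *short* if it is a fixed-point binary number with $O(\log m)$ digits. A *short program* minimizes a linear function over $\{y:c+Ay\ge0\}$, where all coefficients are short, $c>0$, and the feasible region is polynomially bounded. Solving it means finding a feasible point within a prescribed inverse-polynomial additive error. Let $\omega>2$ be an achievable exponent for matrix multiplication.

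**Theorem 3.** *Suppose that short programs with $O(m\log m)$ constraints can be solved in $T(m)$ bit operations. Then (1), with arbitrary $A$, can be solved exactly in $(T(m)+m^\omega)\widetilde O(L)$ bit operations, where $L=\log(mB\Delta)$. With the solver of [GPV23], the bound is $m^{2.38}\widetilde O(L)$.*

The earlier bounds we know are superlinear in $m$ or in $L$. Orlin's minimum-cost flow algorithm [Orl93] uses $\widetilde O(m^2L)$ bit operations. A recent preprint [NL26] makes the dependence on $m$ near-linear, with a polynomial dependence on the bit length. For two-sparse programs, Jiang, Kapralov, Li and Sidford [JKLS25], improving on [DS08], obtain the guarantee of part 2 in randomized time $\widetilde O(m+n^{1.5})L^{O(1)}$. Exact algorithms include Vaidya's [Vai89], with $\widetilde O(m^{1.5}n^2)$ arithmetic operations on polynomially bounded data, and the strongly polynomial algorithm of [DKN+24]. For general programs, interior-point methods perform $m^{O(1)}L$ operations on $L$-bit numbers, so their bit complexity is quadratic in $L$; see [GPV23]. A strongly polynomial algorithm would give quasi-linear dependence on $L$. Theorem 3 gives this consequence, although our algorithms are not strongly polynomial.

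The main observation is that the next $k$ halvings of the barrier parameter depend on only $O(k+\log m)$ digits of a suitably normalized instance. This permits the recursion of Knuth and Schönhage [Knu70, Sch71], which was carried to lattice reduction in [NSV11]. Iterative refinement [GSW16] also solves linear programs by low-precision calls. Our normalization is related to the vertex scaling of Daitch and Spielman [DS08]. It leaves edge weights of exponential range, so the leaves need their own solver. That solver uses the toggling loop of [MFL26] on the logarithm of the step.

Section 2 proves a path-following theorem, and Section 3 derives the results above from it.

## 2 Main proof

An *instance* is a linear map $A:\mathbb R^V\to\mathbb R^m$, with $|V|\le m$, together with a linear functional $d$. For $\mu>0$ put

$$\Phi_\mu(y)=\frac{d(y)}{\mu}-\sum_e\log s_e,\qquad s=\mathbf 1+Ay,\qquad S=\operatorname{diag}(s). \tag{2}$$

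By padding, $m$ exceeds any needed constant. *Polynomial* means $m^{O(1)}$. An error is *negligible* if it can be brought below any prescribed inverse polynomial by carrying $O(\log m)$ digits.

Instances have two formats. In a *dense* instance, the coefficients are the entries of $A$ and $d$, and $\|y\|=\|y\|_\infty$. In a *graph* instance, row $e$ has ends $(u,v)$, possibly equal, and a weight $W_e\ge1$ which is a power of two. The row is

$$(Ay)_e=\alpha_eW_e(y_u-y_v)+\zeta_ey_u,\qquad \alpha_e\ne0,\quad \alpha_e(\alpha_eW_e+\zeta_e)\ge0. \tag{3}$$

Thus the two entries of a row have opposite signs, or one vanishes. Let $H$ consist of these edges and an edge $(v,o)$ of weight 1 from each vertex to a ground vertex $o$, where $y_o=0$. For an edge $g=(u,v)$ of $H$ write

$$(\nabla y)_g=W_g(y_u-y_v),\qquad \|y\|=\|\nabla y\|_\infty,\qquad d(y)=\sum_g d_g(\nabla y)_g.$$

The coefficients are $\alpha_e,\zeta_e,d_g$. We always round $\alpha_e$ away from zero and $\zeta_e$ toward zero, which preserves (3). The weights are not polynomially bounded. They are stored by their exponents, whose cost we count in Theorem 13.

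**Lemma 4 (Tree coordinates).** *Represent $y$ by the restriction $\xi$ of $\nabla y$ to a maximum-weight spanning tree of $H$. Then $\nabla y=Z\xi$, where $|Z_{eg}|\le1$. For $\ell\ge\log m$, products of $Z$ or $Z^\top$ with an $\ell$-bit vector can be computed to error $2^{-\ell}$ in $\widetilde O(m\ell)$ bit operations.*

*Proof.* We have $Z_{eg}=\pm W_e/W_g$ when $g$ is on the tree path between the ends of $e$, and $Z_{eg}=0$ otherwise. Maximality gives $W_e\le W_g$.

For each upward tree path with $2^i$ edges, form the difference of $y$ across the path, multiplied by the least weight on it. This is a combination of two such values for $i-1$. Each entry of $\nabla y$ is a combination of $O(\log m)$ values for disjoint paths. All multipliers are signed powers of two of magnitude at most 1. We obtain a linear circuit of size $O(m\log m)$ with at most one route between any two nodes, so rounding errors only add. Its reversal computes $Z^\top$. □

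Vectors in graph instances are always stored in tree coordinates.

Put $P=m^3$. An instance is *normal* if its coefficients have magnitude at most $P$ and

$$\|y\|\le P\|Ay\|_\infty\ \text{ for all }y,\qquad d=A^\top x\ \text{ for some }x\in[1/4,4]^m. \tag{4}$$

It is *fresh* if these conditions hold with $P/2$ and $[1/2,2]$. A point is *$\epsilon$-central* at $\mu$ if it minimizes $\Phi_\mu$ to additive error $\epsilon$.

A *scaling* at $y$ is a matrix $D$ with the following property. In the dense format, the singular values of $S^{-1}AD$ lie in $[1/2,2]$. In the graph format, $D=\operatorname{diag}(\pi)$ with $\pi>0$ and

$$\|S^{-1}A\pi\|_\infty\le2,\qquad |z_v|\le 8m\,\pi_v\|S^{-1}Az\|_\infty\quad\text{for all }z,v. \tag{5}$$

**Lemma 5 (Range and stability).** *Let the instance be normal, and let $0<\mu\le1$ and $\epsilon\le1/100$.*

1. *The minimizer of $\Phi_\mu$ has slacks $\mu/(5m)\le s_e(\mu)\le20m$. An $\epsilon$-central point has $|s_e/s_e(\mu)-1|\le2\sqrt\epsilon$.*
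2. *Changing each coefficient by at most $\delta$ changes the constants in (4) by factors $1\pm\delta m^{O(1)}$.*
3. *Suppose that an $\epsilon$-central point and a scaling at it are perturbed by $\delta\le\mu m^{-O(1)}$, and the coefficients likewise, with the instance staying normal. Then $\epsilon$ grows by at most $\delta m^{O(1)}/\mu$, and the bounds on the scaling change by factors $1\pm\delta m^{O(1)}/\mu$.*

*Proof.* The minimizer exists by (4), and $x_e(\mu)=\mu/s_e(\mu)$ satisfies $A^\top x(\mu)=d$. Since $x(\mu)-x$ is orthogonal to $s(\mu)-\mathbf 1$,

$$x^\top s(\mu)+\mathbf 1^\top x(\mu)=m\mu+\mathbf 1^\top x\le5m.$$

Moreover $\Phi_\mu(y)-\min\Phi_\mu=\sum_e(r_e-1-\log r_e)$, where $r_e=s_e/s_e(\mu)$. These two identities give the first claim.

In the second claim, the norm inequality is immediate. The perturbed $d-A^\top x$ has dual norm $\delta m^{O(1)}$. By the norm inequality and duality, it equals $A^\top x'$ for some $x'$ with $\|x'\|_1\le\delta m^{O(1)}$.

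For the third claim, both minimizers and both given points have polynomial norm and slacks $\Omega(\mu/m)$. On that region the two potentials differ by $\delta m^{O(1)}/\mu$ and are $m^{O(1)}/\mu$-Lipschitz. Also

$$\|z\|/m^{O(1)}\le\|S^{-1}Az\|_\infty\le m^{O(1)}\|z\|/\mu .$$

Hence each vector $S^{-1}Az$ changes by a relative amount $\delta m^{O(1)}/\mu$. The same display shows that $\|\pi\|$ and the entries of $D$ are polynomially bounded. Finally, $z=\mathbf 1$ in (5) gives $\pi_v\ge\mu/m^{O(1)}$, so the relative change in $\pi_v$ is equally small. □

**Lemma 6 (Restart).** *In a normal instance, let $y_1$ be $1/100$-central at $\mu\le1$, with slack matrix $S$ and scaling $D$. Then*

$$A'=S^{-1}AD,\qquad d'(y')=d(Dy')/\mu$$

*is a fresh instance of the same format. If $y'$ is $\epsilon$-central for it at $\mu'$ with scaling $D'$, then $y_1+Dy'$ is $\epsilon$-central for $(A,d)$ at $\mu\mu'$ with scaling $DD'$.*

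*If all inputs have $O(\ell)$ bits and $\mu\ge2^{-\ell}$, where $\ell\ge\log m$, these objects can be computed to $O(\ell)$ bits. The cost is $\widetilde O(m\ell)$ in the graph format and $\widetilde O(m^\omega\ell)$ in the dense format.*

*Proof.* We have $\mathbf 1+A(y_1+Dy')=S(\mathbf 1+A'y')$, which proves the statements about $y'$ and $D'$. The vector $x'_e=s_e/s_e(\mu)$ lies in $[1/2,2]^m$ and satisfies $A'^\top x'=d'$. The dense case is now immediate.

In the graph format,

$$(A'y')_e=\frac{\alpha_eW_e\pi_v}{s_e}(y'_u-y'_v)+\frac{(A\pi)_e}{s_e}\,y'_u .$$

Positive scaling preserves the signs in (3), and $|\zeta'_e|\le2$. Choose $W'_e$ so that $|\alpha'_e|\le4$, with $|\alpha'_e|\ge1$ unless $W'_e=1$. Then (5) gives $\|y'\|\le17m\|A'y'\|_\infty$ in the new norm.

The product rule

$$(\nabla(Dy'))_e=\frac{W_e\pi_v}{W'_e}(\nabla'y')_e+(\nabla\pi)_e\,y'_u$$

has multipliers at most $2^{O(\ell)}$, since $W_e\pi_v/W'_e\le4s_e/|\alpha_e|$. With Lemma 4, it computes $Dy'$ and $D\pi'$, and it expresses $d'$ on the new edges. Apply $Z'^\top$ to move $d'$ onto the new tree. Each resulting coefficient is the value of $d'=A'^\top x'$ on a vector of norm at most 1, so it is $O(m)$. □

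A restart with $k$ halvings remaining can therefore discard all but $O(k+\log m)$ digits. It remains to solve graph instances whose coefficients are short.

**Min-ratio cut black box.** We use the structure of [VDBCK+24, Theorem 5.4], as stated in [LW26, Definition 12 and Theorem 13]. We give it only short numbers.

**Theorem 7.** *Consider an undirected graph of size $O(m)$ with weights $\bar w$, a gradient $\bar g\perp\mathbf 1$, and vertex potentials. The weights, their inverses and the gradient are polynomially bounded. A deterministic structure supports edge insertions and deletions, transfers of gradient between two vertices, and potential queries. For some $\kappa=m^{o(1)}$, it maintains an implicit set $C$ and numbers $a=\bar g(C)\le0$ and $b\ge\bar w(\partial C)$, with $b>0$, such that*

$$\frac ab\le\frac1\kappa\min_{X:\ \bar w(\partial X)\neq0}\frac{\bar g(X)}{\bar w(\partial X)}.$$

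*A toggle adds a chosen $\eta\in(0,1/b]$ to the potentials on $C$. It returns a set containing each edge whose weighted potential difference has moved by a fixed threshold $\varepsilon_{\rm det}$ since the edge was inserted or last returned. Operations take amortized time $m^{o(1)}$, and $N$ toggles return $m^{o(1)}N/\varepsilon_{\rm det}$ edges in total.*

We also use deterministic almost-linear maximum flow [MFL26, Theorem 1]. With capacity scaling, it takes $m'm^{o(1)}$ time on $m'=O(m)$ edges with short capacities.

**One-sided steps.** Fix a graph matrix $A$ with short coefficients for which $\{y:Ay\ge-\mathbf 1\}$ is polynomially bounded. We seek $h\ge0$ in this region with $d(h)$ small. A *certificate of value $F$* is a representation

$$d(h)=q^\top Ah+\rho^\top h,\qquad q,\rho\ge0,\quad \mathbf 1^\top q=F.$$

It proves that every such $h$ has $d(h)\ge-F$. Given a certificate, scale $d$ so that $F=100m$.

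Let $U\ge m$ be a polynomial bound on $|\alpha_e|^{\pm1}$, $|\zeta_e|$, $\mathbf 1^\top\rho$, and the norm of the region. Put $R=20\log U$ and $\theta=c_0/R$, for a small absolute constant $c_0$. Let $\gamma$ be the largest power of two not exceeding $\theta/(12R^2)$. Define

$$w(z)=\begin{cases}1/(1+z),&z\ge0,\\ e^{-z},&z<0,\end{cases}\qquad
\varphi_e(z)=q_e(z+2R)+R+\int_z^0w,\qquad
\chi(t)=1-2\theta-\frac{\theta t}{R}.$$

The barrier is thus a logarithm with an exponential cap, and $|w'|\le w^2$. We parametrize $h_v=U^{-3}e^{t_v}$, write $z=Ah$, and use the potential

$$\Psi(t)=\sum_{e=(u,v)}\Big[\chi(t_u)\varphi_e(z_e)+R-t_v\Big]+\sum_v\Big[(1-\theta)\rho_vh_v+e^{-t_v}+R-t_v\Big]. \tag{6}$$

In these coordinates, the derivative of $z_e$ in a direction $\delta$ is

$$z_e\delta_u+\alpha_eW_eh_v(\delta_u-\delta_v). \tag{7}$$

This involves only ordinary potential differences, across $(u,o)$ and $(u,v)$. The factor $\chi$ pushes $t_u$ upward, which will absorb the errors on $(u,o)$.

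Put $\sigma_e=q_e+w(z_e)$ and $p_e=\chi(t_u)(q_e-w(z_e))$. Each term of (6) owns the following edges of a multigraph $G$ on $V\cup\{o\}$.

| term | edge $g$ | gradient $j_g$ | weight $\nu_g$ |
|---|---|---|---|
| row $e$ | $(u,v)$ | $p_e\alpha_eW_eh_v$ | $\sigma_e\lvert\alpha_e\rvert W_eh_v$ |
| row $e$ | $(u,o)$ | $p_ez_e-\theta\varphi_e/R$ | $R\varphi_e$ |
| row $e$ | $(v,o)$ | $-1$ | $1$ |
| vertex $v$ | $(v,o)$ | $(1-\theta)\rho_vh_v-e^{-t_v}-1$ | $\rho_vh_v+e^{-t_v}+1$ |

The derivative of a term is $\sum j_g(\delta_u-\delta_v)$ over its edges $g=(u,v)$, with $\delta_o=0$. Ground edges have $W_g=1$. Call $t$ *good* if all $t_v$ and $z_e$ are at least $-R$, and $\Psi(t)\le\Psi(0)$.

**Lemma 8 (Local estimates).** *The point $0$ is good, and $\Psi(0)=O(mR)$. At a good point all terms are positive, $|j_g|\le2\nu_g$, and $1/K\le\nu_g/W_g\le K$ for a polynomial $K$.*

*Let a displacement from a good point have length $\epsilon=\sum\nu_g|\delta_u-\delta_v|$ on the edges of one term, where $\epsilon$ is below a small constant. Along the displacement, each $j_g$ and $\nu_g$ of that term changes by $O(\epsilon)\nu_g$, and its variables stay above $-R$.*

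*Proof.* At $t=0$ we have $|z_e|\le U^{-2}$, which gives the first sentence.

At a good point, $h/R$ lies in the region, so $\|h\|\le RU$. Hence $t_v\le R/2$ and $\log(1+|z_e|)\le R/2$. All terms are therefore positive. The bound on $\Psi$ then gives $e^{-t_v},e^{-z_e}=O(mR)$, so $t_v,z_e\ge-R/2$. The range of the weights follows.

Whenever $|t_u|\le R$, $z_e\ge-R$ and $R+\int_{z_e}^0w\ge1$, we have

$$1-3\theta\le\chi(t_u)\le1-\theta,\qquad \max\{1,\ q_e|z_e|,\ w(z_e)\}\le\varphi_e,\qquad \sigma_e|z_e|\le R\varphi_e. \tag{8}$$

This gives $|j_g|\le2\nu_g$.

Now move along the displacement, and let $N$ be its length in the current weights of a row term. By (7) and (8), both $\sigma_e|\dot z_e|$ and $|\dot t_u|,|\dot t_v|$ are at most $N$. Consequently $|\dot\varphi_e|\le N$. Since $|w'|\le w^2$, also $|\dot\sigma_e|\le\sigma_eN$ and $|\dot p_e|\le2\sigma_eN$.

Every entry of the table therefore has derivative $O(N)\nu_g$. In particular $\dot N=O(N^2)$, so $N\le2\epsilon$ throughout. The conditions for (8) hold initially with a margin of order $R$, so they persist. The vertex terms are immediate. □

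**Lemma 9 (Balancing).** *In $m^{1+o(1)}$ time we can find a good $t$ and a circulation $f$ in $G$ with $|f_g-j_g|\le3\gamma\nu_g$ for all $g$. The output gives $\nabla h$ and the ratios $f_g/W_g$ to negligible error.*

*Proof.* On loops take $f_g=j_g$. The other weights have exponential range, so we divide them into bands.

*Bands.* Let $Q=m^{O(1)}$ be a power of 16 such that $Q^{-1/4}$ is negligible. An edge has *class* $i$ if $Q^i\le W_g<Q^{i+1}$. For each nonempty class $i$, form $G_i$ as follows. Contract the classes above $i$, keep classes $i$ and $i-1$, and discard loops and isolated vertices. Divide the weights and gradients by $Q^i$.

Join every vertex of every $G_i$ to one new root, by an edge of weight $Q^{-1/2}$ and gradient zero. Run Theorem 7 on the resulting graph, which has size $O(m)$. Its vertex gradient is the divergence of the edge gradients.

Measure potentials relative to the root. A potential $x$ on a vertex of $G_i$ contributes $xQ^{-i}$ to each original vertex that it contains. Define $t$ as the sum of these contributions, shifted so that $t_o=0$.

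Each toggle below cuts a root edge, so $\eta\le Q^{1/2}$. For an edge $g$ of class $i$, the graphs $G_{i'}$ with $i'<i$ do not affect $(\nabla t)_g$. Those with $i'\ge i+2$ change it by $O(Q^{-1/2})$ per toggle. Over $m^{1+o(1)}$ toggles this is negligible. Thus $(\nabla t)_g$ can be read from the at most two copies of $g$. These values determine a term's table entries and its entries of $\nabla h$.

*Toggling.* Put $\lambda=\gamma/(4\kappa)$ and $\varepsilon_{\rm det}=c_1\lambda$, for a small constant $c_1$. Start at $t=0$. Store approximations $\widetilde j,\widetilde\nu$ for which $\widetilde j_g$ and $\gamma\widetilde\nu_g$ are multiples of $W_g/Q$. While $a/b\le-\lambda$, toggle by a power of two $\eta$ with $\eta b\in[\varepsilon_{\rm det}/2,\varepsilon_{\rm det}]$. Whenever a copy of an edge is returned, recompute and reinsert all edges of the term that owns it.

By Lemma 8, the stored values are within $O(\varepsilon_{\rm det})\nu_g$ of the true ones throughout each step. A toggle therefore changes $\Psi$ by at most

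$$\eta a+O(\varepsilon_{\rm det})\,\eta b\le-\lambda\varepsilon_{\rm det}/4 .$$

Inductively, all iterates are good. There are $O(mR/\lambda^2)=m^{1+o(1)}$ toggles, and Theorem 7 bounds the number of refreshes by $m^{1+o(1)}$.

At the end, consider a cut of $G$ whose highest class is $i$. It induces a cut of $G_i$. The deleted edges and the root edges are negligible beside one edge of class $i$. Hence the net value of $\widetilde j$ across any cut of $G$ is at most $\gamma$ times its $\widetilde\nu$-weight. Hoffman's circulation theorem gives a circulation $f^\star$ with $|f^\star-\widetilde j|\le\gamma\widetilde\nu$.

*Extraction.* Start with $f=0$ and process the nonempty classes from the top. Before phase $i$, we maintain that

- $f$ vanishes below class $i$;
- $|f_g|\le Q^{i+5/4}$ on class $i$;
- $|f_g-\widetilde j_g|\le2\gamma\widetilde\nu_g$ on class $i+1$.

Contract the classes above $i+1$ and delete those below $i-1$. Find a circulation $f'$ with $|f'|\le Q^{i+3/2}$ everywhere, $|f'|\le Q^{i+1/4}$ on class $i-1$, and $|f+f'-\widetilde j|\le2\gamma\widetilde\nu$ on classes $i$ and $i+1$. In units of $Q^{i-2}$, this is one maximum-flow problem with short integer capacities.

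Such an $f'$ exists. From a sign-conformal cycle decomposition of $f^\star$, remove the cycles that meet deleted edges, obtaining $f^\circ$. This changes each edge by $O(mK)Q^{i-1}$, which is at most $\gamma\widetilde\nu_g$ on classes $i$ and above. Decompose $f^\circ-f$ conformally, and let $f'$ consist of the cycles that meet classes $i-1$ or $i$. Their total value is $O(m)Q^{i+5/4}$. Then $f+f'$ equals $f^\circ$ on these two classes, and lies between $f$ and $f^\circ$ on class $i+1$.

Add $f'$ to $f$. Extending $f'$ through the contracted edges changes each of them by $O(m)Q^{i+3/2}$. This is negligible relative to their weights $W_g\ge Q^{i+2}$, so we do not compute the extension. Each edge occurs in at most three of the flow problems. □

**Lemma 10 (Direction or certificate).** *Given a certificate of value $F$, in $m^{1+o(1)}$ time we can find one of the following, up to negligible error.*

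1. *A certificate of value at most $F/2$.*
2. *A vector $h\ge0$ with $Ah\ge-R\mathbf 1$ and $d(h)\le-F/10$.*

*Proof.* Apply Lemma 9. For the edge $(u,v)$ of row $e$, put $\widehat p_e=f_e/(\alpha_eW_eh_v)$. Then $|\widehat p_e-p_e|\le3\gamma\sigma_e$. The pair

$$q'=q-\widehat p,\qquad \rho'=\rho+A^\top\widehat p$$

represents $d$. We show that it is nonnegative. By (8),

$$q'_e=a_eq_e+b_ew(z_e)\qquad\text{with } a_e\in[0,4\theta],\quad b_e\in[1/2,1]. \tag{9}$$

Let $f_v,j_v,\nu_v$ be the sums over the ground edges at $v$, and define

$$\Gamma_v=\frac\theta R\sum_{e\text{ out of }v}\varphi_e+\theta\rho_vh_v+\operatorname{indeg}(v)+e^{-t_v}+1 .$$

The table gives $j_v=\sum_{e\text{ out of }v}p_ez_e+\rho_vh_v-\Gamma_v$ and $\nu_v\le R^2\Gamma_v/\theta$. Conservation of $f$ at $v$, together with (7) and (8), gives

$$\rho'_vh_v=\rho_vh_v+\sum_{e\text{ out of }v}\widehat p_ez_e-f_v=\Gamma_v\pm6\gamma\nu_v\in[\Gamma_v/2,\ 3\Gamma_v/2]. \tag{10}$$

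So $(q',\rho')$ is a certificate, and (10) computes $\rho'$ from short numbers.

Let $X=\sum_ew(z_e)$. If $X\le40m$, then (9) bounds the new value by $41m\le F/2$.

Suppose that $X>40m$. We bound $d(h)=q'^\top z+\rho'^\top h$. First,

$$\mathbf 1^\top\rho'=\mathbf 1^\top\rho+\widehat p^\top\zeta=O(UmR).$$

Hence the vertices with $t_v<0$, where $h_v<U^{-3}$, contribute at most 1 to $\rho'^\top h$. By (10), the others contribute at most $9m/2+O(\theta\Psi)$. Next, $\sum_ea_eq_ez_e=O(\theta\Psi)$ by (8). Finally,

$$b_e\,w(z)z\le\frac{3-w(z)}2,$$

as one checks separately for $z\le-1$, $-1\le z\le0$ and $z\ge0$. For small $c_0$, these bounds add up to $d(h)\le8m-X/2\le-F/10$. □

**Lemma 11 (Short programs).** *A short program in the graph format, with $\widetilde O(m)$ rows and arbitrary weights $W_e$, can be solved in $m^{1+o(1)}$ time.*

*Proof.* Add redundant rows $K'\pm(\nabla y)_g\ge0$ for all edges $g$, with $K'$ polynomial. We can then write $d=A^\top x$ with $x\ge0$ polynomially bounded. Fix a negligible $\epsilon$ and start at $y=0$.

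At the current $y$, round each slack down to a power of two, losing a factor of at most 3. Divide the rows by these numbers, obtaining $\widehat A$. Let $y^\star$ be optimal, and split $y^\star-y=h^+-h^-$ into its positive and negative parts.

The two entries of a row have opposite signs, so $(\widehat Ah^+)_e$ and $-(\widehat Ah^-)_e$ cannot have opposite signs. Their sum is at least $-3$, so each is at least $-3$. Thus $h^+/3$ is a feasible one-sided step for $(\widehat A,d)$, and $h^-/3$ is one for $(-\widehat A,-d)$. One of them gains at least a sixth of the optimality gap.

For each sign, $x$ supplies an initial certificate with $\rho=0$. Repeat Lemma 10 until it returns a direction $h$ or the value falls below $\epsilon$. This takes $O(\log m)$ calls. One polynomial $U$ serves all of them, because every certificate satisfies $\mathbf 1^\top\rho=\pm(d(\mathbf 1)-q^\top\widehat A\mathbf 1)$. Rounding a certificate changes $d$ negligibly on the feasible region.

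If a direction is returned, then $h/R$ is feasible and achieves a $1/(10R)$ fraction of the best gain for its sign. Otherwise that best gain is at most $\epsilon$. The better step therefore multiplies the gap by at most $1-1/(60R)$, up to negligible error.

After each step, multiply $y$ by $1-\epsilon$. This costs a negligible amount, absorbs the rounding errors, and keeps every slack above $\epsilon c_e/2$. So $O(\log^2m)$ steps suffice. □

We pass to convex objectives by piecewise-linear interpolation, as in [HS90].

**Lemma 12 (Convex objectives).** *Let $A$ and $d$ have short coefficients, in either format, and let $K'$ be polynomial. Let the functions $\phi_e$ be convex, polynomially Lipschitz on the relevant range, and computable to negligible error in polylogarithmic time. Then $d(y)+\sum_e\phi_e((Ay)_e)$ can be minimized over $\|y\|\le K'$, to negligible error, by $O(\log m)$ short programs of the same format with $O(m\log m)$ rows.*

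*Proof.* Let $z$ be the current value of row $e$, and let $\delta$ be negligible. Interpolate $\phi_e$ linearly at the nodes $z$ and $z\pm2^i\delta$, obtaining $\widetilde\phi_e\ge\phi_e$. If $|x|\ge\delta$, some node lies between $z+x/2$ and $z+x$. Monotonicity of difference quotients gives

$$\widetilde\phi_e(z+x/2)-\phi_e(z)\le\tfrac12\big(\phi_e(z+x)-\phi_e(z)\big).$$

For smaller $x$ the error is negligible. Comparing with the midpoint between $y$ and an optimum shows that minimizing the interpolated objective halves the gap, up to negligible error.

That objective is a linear function plus nonnegative multiples of hinges $\max\{0,(Ay)_e-\tau\}$. Replace each hinge by a variable $r$ with $r\ge0$, $\tau+r-(Ay)_e\ge0$, and a polynomial upper bound. In the graph format, use a new vertex $v'$ and set $r=\alpha_eW_e(y_{v'}-y_v)$. Then

$$r-(Ay)_e=-\alpha_eW_e(y_u-y_{v'})-\zeta_ey_u,$$

so all rows have the form (3). Moving the origin to $y=0$ with every $r$ large gives a short program. □

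**Implementation.** Let $k$ be a power of two, and put $\ell(k)=2k+C\log m$ for a large constant $C$. The procedure $\operatorname{Follow}(A,d,k)$ takes a normal instance with $\ell(k)$ fractional bits. It returns a point that is central at $2^{-k}$ to negligible error, and a scaling at that point.

For $k=1$, all coefficients are short. Continue $-\log$ by its tangent below $1/(20m)$, which is a capped logarithm as in [MFL26]. By Lemma 5 this does not move the minimizer, and the objective becomes polynomially Lipschitz. Lemma 12 finds the point.

For the scaling in the graph format, use Lemma 12 and a cap in the same way to find the analytic center of

$$\{\pi\ge0:\ \|S^{-1}A\pi\|_\infty\le1\}.$$

This polytope has at most $3m$ constraints, so each slack at its center is at least $1/(3m)$ of its maximum. It contains $0$ and $\mathbf 1/m^{O(1)}$, so an inverse-polynomial cap suffices. The sign pattern in (3) gives $\big|A|z|\big|\le|Az|$ coordinatewise. Hence the polytope contains $|z|/\|S^{-1}Az\|_\infty$ for every $z\neq0$. This proves (5), with $1$ and $4m$ in place of $2$ and $8m$.

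In the dense format, start from $D=I/m^{O(1)}$ and repeat $D\leftarrow D(3I-X^\top X)/2$, where $X=S^{-1}AD$. After $O(\log m)$ steps, the singular values of $X$ lie in $[0.9,1.1]$.

For $k>1$, do the following.

1. Round the instance to $\ell(k/2)$ bits, and call Follow with $k/2$ to obtain $(y_1,D_1)$.
2. Apply Lemma 6 to the *unrounded* input, at $y_1$ and $\mu=2^{-k/2}$.
3. Round the new instance to $\ell(k/2)$ bits, and call Follow with $k/2$ to obtain $(y_2,D_2)$.
4. Return $(y_1+D_1y_2,\ D_1D_2)$, rounded to $\ell(k)$ bits.

**Theorem 13 (Path following).** *Let a fresh instance be given to $O(k+\log m)$ bits, with all $W_e=1$ in the graph format. We can deterministically find $y$ and $x$ such that $\mathbf 1+Ay$ and $x$ are coordinatewise within a factor 2 of $s(2^{-k})$ and $x(2^{-k})$, and $\|A^\top x-d\|_\infty\le2^{-k}$. Up to powers of $\log(mk)$, the number of bit operations is $m^{1+o(1)}k$ in the graph format and $(T(m)+m^\omega)k$ in the dense format.*

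*Proof.* Run Follow. By Lemma 5, a rounding for a call with parameter $k'$ causes an error of at most

$$2^{-\ell(k')}\,2^{k'}m^{O(1)}=2^{-k'}m^{-C+O(1)}$$

in normality, centrality and scaling. These errors have a negligible sum along any branch of the recursion.

Every instance in the recursion is obtained from a fresh one by successive roundings along a branch, so it is normal. The quality of an output depends only on the roundings along its rightmost branch and on the leaf there. This is because Lemma 6 is an exact change of variables for any admissible $(y_1,D_1)$. Follow is therefore correct.

There are $k$ leaves. The arithmetic on each of the $\log k$ levels costs $\widetilde O(mk)$, or $\widetilde O(m^\omega k)$ in the dense format. A restart increases $\log W_e$ by $O(\ell(k))$, so the exponents have $O(\log(mk))$ bits. This proves the time bound for $y$.

To obtain $x$, restart once more at $y$, with $\mu=2^{-k}$. By Lemma 5, the functional $r=d'-A'^\top\mathbf 1$ has negligible dual norm. We solve $A'^\top\xi=r$ to $O(k+\log m)$ bits by a second recursion.

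Scale the right side to dual norm at most 1. The minimizer of $\frac12\|A'z\|_2^2-r(z)$ then has $\|A'z\|_2\le P$ and $\|z\|\le P^2$, by (4). So Lemma 12 gives a polynomially bounded $\xi=A'z$ with residual at most $1/4$. To reach residual $2^{-i-1}$, round $A'$ and $r$ to $i+O(\log m)$ bits, and make two successive calls that each gain a factor $2^{-i/2-1}$. In the graph format, the intermediate residual is moved onto the tree by Lemma 4. The cost obeys the same recurrence as Follow.

The corrections decrease geometrically, so $\xi$ is negligible after the scaling is undone. Return $x=\mu S^{-1}(\mathbf 1+\xi)$. By (4) for the restarted instance, its residual exceeds that of $\xi$ by at most a polynomial factor. □

## 3 Cleanup

**A fresh start.** Let $M=2^{C'L}$ for a large constant $C'$, and let $N=M^3$. Replace infinite capacities by $M$. Write each row as $A_e=A'_e+A''_e$. In the two-sparse case, each part has at most one nonzero entry. In the dense case, $A''=0$.

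Minimize $d^\top y+\bar x^\top(p-A''y)$ subject to

$$\text{(i) } c+A'y+p\ge0,\qquad \text{(ii) } p-A''y\ge0,\qquad \text{(iii) } p\le2N,\qquad \text{(iv) } -M\le y\le M, \tag{11}$$

listing each constraint (iii) twice. Without (iii) and (iv), this is the dual of (1). Let $x$ be the multipliers of (i). Let $x^{\rm ii}$ be those of (ii), $x^{\rm iii}$ the summed multipliers of (iii), and $x^{\rm iv}$ the signed sum of those of (iv). They satisfy

$$x+x^{\rm ii}-x^{\rm iii}=\bar x,\qquad A^\top x-A''^\top x^{\rm iii}+x^{\rm iv}=d. \tag{12}$$

Substitute $y=M\widehat y$ and $p=N(\mathbf 1+\widehat p)$. Divide each row by its slack at the origin, and divide the objective by $M^6$. Rows (iii) and (iv) become signed unit vectors, and they cover all coordinates. Rows (i) and (ii) are within $1/M$ of signed unit vectors. All these unit vectors sum to zero, and the objective has entries $O(M^{-2})$. Changing the all-ones multiplier vector by $O(m/M)$ on (iii) and (iv) therefore makes it feasible. The instance is fresh.

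A two-sparse row may have entries of equal sign, so we apply the standard doubling [Hoc04]. Give each variable $y_v$ a twin $y_{\bar v}$, standing for $-y_v$. Write each row in the two ways that have the sign pattern of (3), and use the objective $\sum_vd_v(y_v-y_{\bar v})$. The unit rows again show that the instance is fresh. Its central path is the symmetric lift of the original one, so averaging the copies maps the output of Theorem 13 back. One-sparse rows are written as loops.

Apply Theorem 13 with $k=O(L)$ sufficiently large. In the units of (11), we obtain slacks and multipliers within a factor 2 of the central ones at $\mu=M^62^{-k}$. Equations (12) hold to error $\mu M^{O(1)}$. We can make $\mu$ smaller than any fixed power of $1/M$.

**Approximate solutions.** The multipliers minimize $c^\top x$ plus penalties of $2N$ on (iii) and $M$ on (iv), to error $\mu M^{O(1)}$. Every feasible solution of (1) is a competitor with no penalty. Hence $c^\top x\le\mathrm{OPT}+\mu M^{O(1)}$.

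By (12), $c^\top x\ge-mB^2-B\|x^{\rm iii}\|_1-1$, while $\mathrm{OPT}\le mB^2$. So $x^{\rm iii}$ and $x^{\rm iv}$ have $\ell_1$-norm $O(mB^2/M)$. Truncating $x$ at $\bar x$ proves part 2 of Theorem 1.

**Exact solutions.** We round to the optimal face, as in [Ye92]. Suppose that (1) has an optimum. Adding the upper bounds to the constraint matrix does not enlarge its subdeterminants. By Cramer's rule and averaging over basic solutions and rays, there is a strictly complementary optimal pair whose nonzero values and slacks lie between $2^{-O(L)}$ and $2^{O(L)}$. For large $C'$, it extends to a strictly complementary pair $(x^\star,s^\star)$ for (11), with (iii) and (iv) slack.

Let $m'=O(m)$ be the number of rows of (11). On the central path, orthogonality gives

$$\sum_{i=1}^{m'}\big(x_i^\star s_i(\mu)+x_i(\mu)s_i^\star\big)=m'\mu .$$

In each row, the member of $\{x_i(\mu),s_i(\mu)\}$ that vanishes at the optimum is therefore at most $\mu M$. The other is at least $1/M$. Our approximations thus reveal which $x_e^\star$ are at which bound.

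Let $J$ be the set of the remaining indices. Set $x_e$ to its bound outside $J$, and solve

$$A_J^\top\,\delta x=d-A^\top x,\qquad A_J\,\delta y=-(c+Ay)_J. \tag{13}$$

The optimal pair shows that both systems are consistent. Their right sides have size $\mu M^{O(1)}$, and by Cramer's rule so do their basic solutions. Adding these solutions preserves all strict inequalities, and gives an exactly complementary pair. We check that pair against (1). If any step fails, then (1) has no optimum.

For two-sparse $A_J$, treat each connected component separately. The rows of a spanning tree have a one-dimensional kernel. Add one row that does not annihilate this kernel, if there is one. The result is a row basis, and both systems are solved by $O(1)$ passes over the tree. The kernel entries are ratios of subdeterminants with a common denominator, so this takes $O(m)$ rational operations on $O(L)$-bit numbers. This proves part 1 of Theorem 1.

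For an incidence matrix, the solution is dyadic. The cycle rounding of [MFL26, Section 3] makes it integral, using $\widetilde O(m)$ additions and comparisons of $O(L)$-bit numbers. Programs with two variables per inequality are the duals of (1) with $\bar x=\infty$. This proves Corollary 2.

For arbitrary $A$, find a maximal nonsingular submatrix of $A_J$ and solve (13) modulo small primes whose product is $2^{\Theta(L)}$. With fast Chinese remaindering, this takes $\widetilde O(m^\omega L)$ bit operations, which gives the first bound of Theorem 3.

Finally, put a short program in equality form. Its condition number, outer radius and inverse inner radius are polynomially bounded. On such programs, the algorithm of [GPV23] attains inverse-polynomial error in the objective and the equations in $O(m^{2.38})$ bit operations. Shrinking toward the origin restores feasibility. This proves Theorem 3.

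## References

[CKL+22] Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[DKN+24] Daniel Dadush, Zhuan Khye Koh, Bento Natura, Neil Olver, and László A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *STOC*, 2024.

[DS08] Samuel I. Daitch and Daniel A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *STOC*, 2008.

[GPV23] Mehrdad Ghadiri, Richard Peng, and Santosh S. Vempala. The bit complexity of efficient continuous optimization. In *FOCS*, 2023.

[GSW16] Ambros M. Gleixner, Daniel E. Steffy, and Kati Wolter. Iterative refinement for linear programming. *INFORMS Journal on Computing*, 2016.

[Hoc04] Dorit S. Hochbaum. Monotonizing linear programs with up to two nonzeroes per column. *Operations Research Letters*, 2004.

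[HS90] Dorit S. Hochbaum and J. George Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 1990.

[JKLS25] Shunhua Jiang, Michael Kapralov, Lawrence Li, and Aaron Sidford. Generalized flow in nearly-linear time on moderately dense graphs. *arXiv:2510.17740*, 2025.

[Knu70] Donald E. Knuth. The analysis of algorithms. In *Actes du Congrès International des Mathématiciens*, 1970.

[LW26] Jason Li and Alex Wice. Maximum flow without the outer IPM. *arXiv:2608.17384*, 2026.

[MFL26] Maximum flow with a logarithmic potential. Manuscript, August 2026.

[NL26] Maximum flow and minimum-cost flow in near-linear time. *arXiv:2612.21496*, 2026.

[NSV11] Andrew Novocin, Damien Stehlé, and Gilles Villard. An LLL-reduction algorithm with quasi-linear time complexity. In *STOC*, 2011.

[Orl93] James B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 1993.

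[Sch71] Arnold Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1971.

[Vai89] Pravin M. Vaidya. Speeding-up linear programming using fast matrix multiplication. In *FOCS*, 1989.

[VDBCK+24] Jan van den Brand, Li Chen, Rasmus Kyng, Yang P. Liu, Simon Meierhans, Maximilian Probst Gutenberg, and Sushant Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. In *FOCS*, 2024.

[Ye92] Yinyu Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 1992.
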